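# THE TOPOLOGY OF STRICT FEASIBILITY FOR PSEUDOMONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a continuous pseudomonotone mapping on a pointed closed convex cone with nonempty interior in $\mathbb R^n$, the strictly feasible interior points, if there are any, are shown to form a set homeomorphic to $\mathbb R^n$. This set is filled by disjoint weighted paths, each of which converges to a solution. A version holds for set-valued mappings on unbounded convex sets. For $n\ge2$ we also determine all open convex sets $C,D\subset\mathbb R^n$ such that $C\times D$ meets every maximal monotone graph in a connected set. For such $C$ and $D$, a single map sends every nonempty intersection homeomorphically onto $\mathbb R^n$. This follows from an extension of Minty's theorem, in Hilbert space, to open convex sets of pairs on whose barrier cone the duality pairing is nonnegative.

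2020 *Mathematics subject classification*: primary 90C33, 47H05; secondary 49J40, 90C51.

*Keywords and phrases*: generalized complementarity problem, pseudomonotone mapping, strict feasibility, weighted path, Minty's theorem.

## 1. Introduction and preliminaries

Let $K\subset\mathbb R^n$ be a closed convex set with nonempty interior. Unless otherwise stated, $F$ is a set-valued mapping from $K$ into $\mathbb R^n$ with nonempty compact convex values and the following two properties. It is *upper hemicontinuous*, that is, upper semicontinuous on line segments. It is also *pseudomonotone*: for $x^*\in F(x)$ and $y^*\in F(y)$, the inequality $\langle x^*,y-x\rangle\ge0$ implies $\langle y^*,y-x\rangle\ge0$.

Given a nonempty closed convex set $L\subset K$, a point $x\in L$ solves the *generalized variational inequality problem* GVIP$(F,L)$ if some $x^*\in F(x)$ satisfies $\langle x^*,y-x\rangle\ge0$ for all $y\in L$. By [9, Proposition 2.1], this holds if and only if

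$$\langle y^*,y-x\rangle\ge0\quad\text{for all }y\in L,\ y^*\in F(y).\tag{1}$$

Hence the solution set is closed and convex. It is nonempty when $L$ is compact [5, Corollary 1]. We write $S$ for the solution set of GVIP$(F,K)$. When $K$ is a cone, this is the *generalized complementarity problem*.

For a nonempty convex set $A$, let $A^+$ be its positive polar cone and $A_\infty$ the recession cone of its closure. The *barrier cone* $\operatorname{barr}(A)$ consists of the linear functionals bounded above on $A$, and its closure is $-A_\infty^+$. Our problem is *strictly feasible* if $F(K)$ meets $\operatorname{int}(-\operatorname{barr}(K))$. He and Ng [9] showed that this is equivalent to $S$ being nonempty and bounded, provided that a suitable sequence of translates of $F$ is also pseudomonotone. For continuous single-valued mappings on cones, see also [6, Section 2.4].

These results decide whether a strictly feasible point exists. We describe the set of all such points, which is in general not convex. The following is the single-valued conic case of Theorem 2.3. No translate of $F$ is assumed to be pseudomonotone.

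THEOREM A. *Let $K$ be a pointed closed convex cone with nonempty interior, and let $F:K\to\mathbb R^n$ be continuous and pseudomonotone. Then $S$ is nonempty and bounded if and only if*
$$\{x\in\operatorname{int}K\mid F(x)\in\operatorname{int}K^+\}$$
*is homeomorphic to $\mathbb R^n$. In that case this set is the disjoint union of a continuous $(n-1)$-parameter family of paths. Each path goes to infinity at one end and converges to a point of $S$ at the other.*

The second result shows that the duality between the constraints on $x$ and on $F(x)$ is exactly what such a theorem needs. It is part of Theorem 2.6. We regard the empty set as connected.

THEOREM B. *Let $n\ge2$, and let $C,D\subset\mathbb R^n$ be nonempty open convex sets. Every maximal monotone graph meets $C\times D$ in a connected set if and only if $D_\infty^+\subset C_\infty$. In that case there is one $C^\infty$ map $C\times D\to\mathbb R^n$ that sends every nonempty such intersection homeomorphically onto $\mathbb R^n$.*

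For $C=D=\mathbb R^n$, the map $(x,s)\mapsto x+s$ has this property by Minty's theorem [13]. For the orthant, the componentwise product maps the strictly feasible pairs homeomorphically onto the open orthant. This underlies the theory of weighted central paths; see McLinden [12], Kojima, Megiddo and Noma [11], and Güler [8].

Monteiro and Pang [14] and Yoshise [20] obtained analogues for semidefinite and symmetric cones, restricted to pairs whose Jordan product is positive. For general cones, Shida, Shindoh and Kojima [19] studied a single central trajectory of a monotone problem. The closest earlier work known to us is that of Chua [2, 3]. It labels all strictly feasible pairs of a *linear* conic program by weights, using barriers attached to chains of faces.

The results below allow nonlinear mappings and use no facial or algebraic structure. Theorem 2.5 also allows infinite dimension and constraints that couple $x$ with $s$. Theorem 2.7 gives, for cones, an explicit version built from any logarithmically homogeneous self-concordant barrier.

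We begin with classical properties of the characteristic function of a cone (see [7, Chapter I]).

LEMMA 1.1. *Let $M\ne\{0\}$ be a pointed closed convex cone in a Euclidean space. There is a continuous, concave, positively homogeneous function $\delta_M$ on $M^+$ that vanishes on the boundary and is positive and real analytic in the interior.*

PROOF. Let $k=\dim M$ and $\chi(w)=\int_Me^{-\langle w,a\rangle}\,da$, with Lebesgue measure on the span of $M$. On $\operatorname{int}M^+$ the function $\chi$ is finite, real analytic and homogeneous of degree $-k$. It is log-convex by Hölder's inequality.

A boundary point $w$ of $M^+$ is orthogonal to some nonzero $a_0\in M$. Since $M$ contains infinitely many disjoint translates of a $k$-dimensional ball along $a_0$, we have $\chi(w)=\infty$. By Fatou's lemma, $\delta_M=\chi^{-1/k}$ extends continuously by zero to the boundary. In the interior it is positive, quasiconcave and homogeneous of degree one, hence concave. $\square$

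From here through Theorem 2.3, $D$ is a nonempty open convex cone such that

$$D\ne\mathbb R^n\quad\text{and}\quad D^+\subset K_\infty.\tag{2}$$

The main example is $D=\operatorname{int}(-\operatorname{barr}(K))$ with $K$ unbounded and containing no line. In that example $D^+=K_\infty$.

The cone $D^+$ is pointed and nonzero, and $D$ consists of the vectors that are positive on $D^+\setminus\{0\}$. Fix $d_0\in D^+\setminus\{0\}$ and put
$$B=\{\theta\in D\mid\langle\theta,d_0\rangle=1\},\qquad\delta=\delta_{D^+}.$$
Being convex and open in a hyperplane, $B$ is homeomorphic to $\mathbb R^{n-1}$.

Let $N=\{(a,\beta)\mid\langle a,x\rangle+\beta\ge0\text{ for all }x\in K\}$. This is a nonzero pointed closed convex cone. The function $\rho(x)=\delta_N(x,1)$ is continuous and concave on $K$, zero on the boundary of $K$, and positive and real analytic on $\operatorname{int}K$. For $x\in K$ and $\theta\in B$, define

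$$p(x)=\sqrt{\rho(x)}-\int_{\{a\in D\,\mid\,\|a\|<1\}}e^{-\langle a,x\rangle}\,da,\qquad p_\theta(x)=\langle\theta,x\rangle+\delta(\theta)p(x).\tag{3}$$

These functions are continuous and strictly concave on $K$, with negative definite Hessians on $\operatorname{int}K$. Let $d\in D^+\setminus\{0\}$. Along a ray in direction $d$, the function $\sqrt\rho$ is concave and nonnegative, hence nondecreasing, while the integral has negative derivative. Therefore $\nabla p(x)$ and $\nabla p_\theta(x)$ belong to $D$ for $x\in\operatorname{int}K$, and

$$p_\theta(y+td)\to+\infty\quad\text{as }t\to+\infty,\quad\text{for every }y\in K.\tag{4}$$

LEMMA 1.2. *For every $(x,s)\in\operatorname{int}K\times D$ there is exactly one $\theta\in B$ such that $s$ is a positive multiple of $\nabla p_\theta(x)$. It is a real analytic function of $(x,s)$.*

PROOF. Put $v=\nabla p(x)$. For $\tau>0$ and $w=\tau\theta$, the equation $s=\tau\nabla p_\theta(x)$ reads $s=w+\delta(w)v$. Equivalently, $w=s-tv$ with $t=\delta(s-tv)$.

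The set $\{t\mid s-tv\in D\}$ is an interval $(-\infty,t_0)$, where $0<t_0<\infty$ because $\langle v,d_0\rangle>0$. On this interval $\delta(s-tv)$ is concave and positive, hence nonincreasing. Thus $t-\delta(s-tv)$ has derivative at least $1$. It is negative at $0$ and tends to $t_0$ as $t\to t_0$. So it has exactly one zero, which is analytic in $(x,s)$ by the implicit function theorem. $\square$

With this $\theta$, define
$$T(x,s)=(\theta,p_\theta(x))\in B\times\mathbb R.$$
The map $T$ is real analytic and does not depend on $F$. It is unchanged when $s$ is multiplied by a positive number.

## 2. Main results

We study the set of normalized pairs
$$\Sigma=\left\{\left(x,\frac{x^*}{\langle x^*,d_0\rangle}\right)\;\middle|\;x\in(\operatorname{int}K)\setminus S,\ x^*\in F(x)\cap D\right\}.$$
If $F$ is single-valued and continuous, projection identifies $\Sigma$ with $\{x\in\operatorname{int}K\mid F(x)\in D\}$, since $F$ vanishes at interior solutions and $0\notin D$. Put
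$$K(\theta,r)=\{x\in K\mid p_\theta(x)\ge r\},\qquad\sigma(\theta)=\sup_{x\in S}p_\theta(x),$$
with $\sigma\equiv-\infty$ if $S=\emptyset$. Each $K(\theta,r)$ is closed and convex, and is nonempty by (4). We use the following condition, of the type considered in [4, 5]:

$$\text{for each }d\in D^+\setminus\{0\}\text{ there is }y^*\in F(K)\text{ with }\langle y^*,d\rangle>0.\tag{5}$$

LEMMA 2.1. *Assume (5). Let $\theta_j\to\theta$ in $B$, let $R\ge0$, and let $x_j\in K(\theta_j,-R)$. Suppose that $\langle z^*,z-x_j\rangle\ge0$ whenever $z\in K(\theta_j,R)$, $\|z\|\le j$ and $z^*\in F(z)$. Then $\{x_j\}$ is bounded.*

PROOF. Otherwise, along a subsequence, $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to d$.

Suppose $d\notin D^+$. Then for some $\eta>0$ we have $\langle a,d\rangle<-2\eta$ on a nonempty open subset of the domain of integration in (3). For large $j$, the integral at $x_j$ is therefore at least a fixed positive multiple of $e^{\eta\|x_j\|}$. The other terms in $p_{\theta_j}(x_j)$ grow at most linearly, and $\delta(\theta_j)\to\delta(\theta)>0$. Hence $p_{\theta_j}(x_j)\to-\infty$, a contradiction.

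Thus $d\in D^+$. Choose $y\in K$ and $y^*\in F(y)$ with $\langle y^*,d\rangle>0$. By (4), there is $t>0$ such that $z=y+td$ satisfies $p_\theta(z)>R$. Take $z^*\in F(z)$. For large $j$ we have $\langle z^*,z-x_j\rangle\ge0$, whence $\langle z^*,d\rangle\le0$. This says that $\langle z^*,y-z\rangle\ge0$. Pseudomonotonicity gives $\langle y^*,y-z\rangle\ge0$, contrary to $\langle y^*,d\rangle>0$. $\square$

PROPOSITION 2.2. *Assume (5).*

(i) *If $S\ne\emptyset$, then each $p_\theta$ has a unique maximizer on $S$, and $\sigma$ is continuous.*

(ii) *If $x\notin S$ solves* GVIP$(F,K(\theta,r))$, *then $x\in\operatorname{int}K$, $p_\theta(x)=r$, and $F(x)$ contains a positive multiple of $\nabla p_\theta(x)$.*

(iii) *For every real $r\ge\sigma(\theta)$,* GVIP$(F,K(\theta,r))$ *has exactly one solution $x(\theta,r)$. It depends continuously on $(\theta,r)$ in this range.*

PROOF. (i) By (1) and Lemma 2.1, a maximizing sequence in $S$ is bounded. Hence a maximizer exists, and it is unique by strict concavity. If $\theta_j\to\theta$, the values $\sigma(\theta_j)$ are bounded below, so the corresponding maximizers are bounded by the same lemma. Their cluster points lie in $S$. This proves that $\sigma$ is upper semicontinuous. As a supremum of continuous functions, it is also lower semicontinuous.

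(ii) Choose $x^*\in F(x)$ with $\langle x^*,y-x\rangle\ge0$ for all $y\in K(\theta,r)$. Suppose that $p_\theta(x)>r$ or that $x$ is a boundary point of $K$. We claim that, for every $y\in\operatorname{int}K$,
$$x+t(y-x)\in K(\theta,r)\quad\text{for all small }t>0.$$
In the first case this follows from continuity. In the second, $\rho(x)=0$ and $\rho(x+t(y-x))\ge t\rho(y)$. So $\sqrt\rho$ increases by at least $\sqrt{t\rho(y)}$, while the other terms in $p_\theta$ change by $O(t)$.

The claim gives $\langle x^*,y-x\rangle\ge0$ on $\operatorname{int}K$, and hence on $K$. This contradicts $x\notin S$. Therefore $x\in\operatorname{int}K$ and $p_\theta(x)=r$. Since $\nabla p_\theta(x)\ne0$, the multiplier rule gives $x^*=\tau\nabla p_\theta(x)$ with $\tau\ge0$. Finally, $\tau\ne0$ because $x\notin S$.

(iii) For large $j$, let $x_j$ solve the problem on $\{x\in K(\theta,r)\mid\|x\|\le j\}$. The sequence is bounded by Lemma 2.1 with $R=|r|$. Every cluster point satisfies (1) on $K(\theta,r)$, so a solution exists.

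Every solution $x$ satisfies $p_\theta(x)=r$. This follows from (ii) if $x\notin S$, and from $r\le p_\theta(x)\le\sigma(\theta)\le r$ if $x\in S$. The solution set is convex and $p_\theta$ is strictly concave, so the solution is unique.

Now let $(\theta_j,r_j)\to(\theta,r)$ within the stated range. The points $x(\theta_j,r_j)$ are bounded by Lemma 2.1. Let $x$ be a cluster point; then $x\in K(\theta,r)$. Take $y\in K(\theta,r)$ with $y\ne x$, and put $z=(x+y)/2$. Since $p_\theta(z)>r$, we have $z\in K(\theta_j,r_j)$ for large $j$. Hence (1) gives, in the limit,
$$\langle z^*,y-z\rangle=\langle z^*,z-x\rangle\ge0\quad\text{for }z^*\in F(z).$$
By pseudomonotonicity, $\langle y^*,y-x\rangle=2\langle y^*,y-z\rangle\ge0$ for all $y^*\in F(y)$. Thus $x$ satisfies (1) on $K(\theta,r)$, and $x=x(\theta,r)$. $\square$

THEOREM 2.3. *Let $K\subset\mathbb R^n$ be closed and convex with nonempty interior, and let $D$ be a nonempty open convex cone satisfying (2). Let $F$ be pseudomonotone and upper hemicontinuous on $K$, with nonempty compact convex values. The following are equivalent:*

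(a) *$F(K)\cap D\ne\emptyset$;*

(b) *condition (5) holds;*

(c) *$\Sigma$ is homeomorphic to $\mathbb R^n$.*

*If $D^+=K_\infty$, they are also equivalent to*

(d) *$S$ is nonempty and bounded.*

*Under* (a), *$T$ maps $\Sigma$ homeomorphically onto*
$$U=\{(\theta,r)\in B\times\mathbb R\mid r>\sigma(\theta)\}.$$
*Each path $r\mapsto x(\theta,r)$ goes to infinity as $r\to\infty$. If $S\ne\emptyset$, it converges to the maximizer of $p_\theta$ on $S$ as $r\downarrow\sigma(\theta)$. If $F$ is single-valued and $C^1$ on $\operatorname{int}K$, then $x\mapsto T(x,F(x))$ is a diffeomorphism of $\{x\in\operatorname{int}K\mid F(x)\in D\}$ onto $U$.*

PROOF. Clearly (c) implies (a), and (a) implies (b). Assume (b).

Let $(x,s)\in\Sigma$ and $(\theta,r)=T(x,s)$. Then $F(x)$ contains a positive multiple of $\nabla p_\theta(x)$. By concavity, $x$ solves GVIP$(F,K(\theta,r))$. For $y\in S$, (1) gives $\langle\nabla p_\theta(x),y-x\rangle\le0$. Since $y\ne x$, strict concavity yields $p_\theta(y)<r$. By Proposition 2.2(i), $r>\sigma(\theta)$. Thus $(\theta,r)\in U$, and

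$$x=x(\theta,r),\qquad s=\frac{\nabla p_\theta(x)}{\langle\nabla p_\theta(x),d_0\rangle}.\tag{6}$$

Conversely, let $(\theta,r)\in U$. Then $K(\theta,r)$ is disjoint from $S$. By Proposition 2.2(ii), formula (6) defines a point of $\Sigma$ whose image under $T$ is $(\theta,r)$. So (6) is the inverse of $T|_\Sigma$, and it is continuous by Proposition 2.2(iii). The function $\sigma$ is continuous or identically $-\infty$. Hence $U$ is homeomorphic to $B\times\mathbb R$, which proves (c).

The paths go to infinity because $p_\theta(x(\theta,r))=r$. If $S\ne\emptyset$, the maximizer of $p_\theta$ on $S$ solves the problem on $K(\theta,\sigma(\theta))$. It therefore equals $x(\theta,\sigma(\theta))$, and convergence follows from Proposition 2.2(iii).

In the $C^1$ case, write $F(x)=\tau(x)\nabla p_{\theta(x)}(x)$, where $\tau>0$ and $\theta$ are $C^1$. Suppose the derivative of $T(x,F(x))$ vanishes in direction $h$. Then $\theta'(x)h=0$ and $\langle F(x),h\rangle=0$. Pseudomonotonicity gives $\langle F(x+th),h\rangle\ge0$ for small $t>0$, so
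$$0\le\langle F'(x)h,h\rangle=\tau(x)\,\delta(\theta(x))\,\langle\nabla^2p(x)h,h\rangle.$$
Thus $h=0$, and the inverse function theorem applies.

Finally let $D^+=K_\infty$. The equivalence of (b) and (d) is the usual recession argument [4, 5]. If (5) fails for $d$, then $S+td\subset S$ for all $t\ge0$ by (1), so (d) fails. Suppose (5) holds. Let $x_j$ be either a point of $S$ or a solution on $\{x\in K\mid\|x\|\le j\}$. If $\{x_j\}$ were unbounded, (1) would give a unit vector $d\in K_\infty$ with $\langle y^*,d\rangle\le0$ for all $y^*\in F(K)$, contrary to (5). Hence $S$ is bounded, and the truncated solutions have a cluster point, which lies in $S$. $\square$

The paths converge because $p$ is steep at the boundary of $K$ but remains finite there. Barriers of this kind were used for monotone problems by Iusem, Svaiter and da Cruz Neto [10].

We next consider constraints that need not be conic. Let $H$ be a real Hilbert space, and give $Z=H\times H$ the product inner product. For $z=(x,s)$ put
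$$q(z)=\langle x,s\rangle,\qquad Jz=(s,x),\qquad\pi z=x+s.$$
Then

$$2q(z)=\langle Jz,z\rangle,\qquad\|\pi z\|^2=\|z\|^2+2q(z),\qquad4q(z)\le\|\pi z\|^2.\tag{7}$$

A set $\Gamma\subset Z$ is *monotone* if $q(z-z')\ge0$ for all $z,z'\in\Gamma$. By (7), $\pi|_\Gamma$ is then injective with a $1$-Lipschitz inverse. Minty's theorem [13] says that a monotone set $\Gamma$ is maximal if and only if $\pi(\Gamma)=H$.

LEMMA 2.4. *Let $f:Z\to\mathbb R$ be convex with a $1$-Lipschitz gradient, and let $E^t$ be the flow of $\dot z=J\nabla f(z)$. For $t\ge0$, the map $E^t$ is a bi-Lipschitz homeomorphism of $Z$ satisfying*
$$q(E^tz-E^tz')\ge q(z-z')\quad\text{for all }z,z'\in Z.$$
*It carries maximal monotone sets onto maximal monotone sets.*

PROOF. The vector field is $1$-Lipschitz, so the flow exists for all real $t$ and is bi-Lipschitz. Along two trajectories,

$$\frac d{dt}\,q(z-z')=\langle z-z',\nabla f(z)-\nabla f(z')\rangle\ge0.\tag{8}$$

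Let $\Gamma$ be maximal monotone and $0\le t\le1/2$. By (8), $E^t(\Gamma)$ is monotone. By Gronwall's inequality, $E^t-I$ has Lipschitz constant at most $e^t-1$. Hence $\pi\circ E^t\circ(\pi|_\Gamma)^{-1}$ differs from the identity of $H$ by a map with Lipschitz constant at most $\sqrt2(e^t-1)<1$. It is onto by the contraction principle, so $E^t(\Gamma)$ is maximal. Iteration gives the result for all $t\ge0$. $\square$

We compose infinitely many of these flows, each fixing a larger set than the preceding one. This exhaustion device is familiar from topology; compare [1].

THEOREM 2.5. *Let $\Omega\subset H\times H$ be a nonempty open convex set such that*

$$\langle\alpha,\beta\rangle\ge0\quad\text{for all }(\alpha,\beta)\in\operatorname{barr}(\Omega).\tag{9}$$

*There is a homeomorphism $\Psi$ of $\Omega$ onto an open subset of $H\times H$ with the following properties, for every maximal monotone $\Gamma$ that meets $\Omega$:*

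(i) *$\Psi(\Gamma\cap\Omega)$ is maximal monotone;*

(ii) *$\Phi=\pi\circ\Psi$ maps $\Gamma\cap\Omega$ homeomorphically onto $H$, and the inverse is Lipschitz on bounded sets.*

*If $H$ is finite-dimensional, $\Psi$ can be taken to be $C^\infty$.*

PROOF. If $\Omega=Z$, take the identity. Otherwise, for $\varepsilon>0$ let
$$A(\varepsilon)=\{z\mid\operatorname{dist}(z,Z\setminus\Omega)\ge\varepsilon\}.$$
This set is closed and convex, and $A(\varepsilon)+\Omega_\infty\subset A(\varepsilon)$. Choose $\varepsilon_0>0$ with $A(\varepsilon_0)\ne\emptyset$. Put $\varepsilon_k=100^{-k}\varepsilon_0$ and $A_k=A(\varepsilon_k)$. Then $A_k\subset\operatorname{int}A_{k+1}$ and $\bigcup_kA_k=\Omega$.

*Construction of the flows.* For $k\ge1$, let $\Pi_k$ be the metric projection onto $A(10\varepsilon_k)$, and let $\Delta_k(z)=\|z-\Pi_kz\|$. Let $\mu_k$ be a probability measure on the ball of radius $\varepsilon_k$ about $0$. Take it to have a $C^\infty$ density if $\dim H<\infty$, and to be the unit mass at $0$ otherwise. Define
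$$f_k(z)=\frac12\int\Delta_k(z-y)^2\,d\mu_k(y),\qquad\text{so that}\qquad\nabla f_k(z)=\int(I-\Pi_k)(z-y)\,d\mu_k(y).$$
The function $f_k$ is convex. Its gradient is $1$-Lipschitz and vanishes on $A(11\varepsilon_k)\supset A_{k-1}$. Since $\Delta_k$ and $I-\Pi_k$ are $1$-Lipschitz,

$$\left|\sqrt{2f_k}-\Delta_k\right|\le\varepsilon_k,\qquad\|\nabla f_k\|\ge\Delta_k-\varepsilon_k.\tag{10}$$

The values of $I-\Pi_k$ are outer normals of $A(10\varepsilon_k)$. They therefore lie in the closed convex cone $-\Omega_\infty^+$, which is the closure of $\operatorname{barr}(\Omega)$. So do the values of $\nabla f_k$. By (9), along the flow $\dot z=J\nabla f_k(z)$ we have
$$\frac d{dt}f_k(z)=2q(\nabla f_k(z))\ge0.$$
If $z(0)\notin A_k$, then $\Delta_k(z(0))\ge9\varepsilon_k$. Since $f_k$ does not decrease, (10) gives $\Delta_k(z(t))\ge7\varepsilon_k$, and then

$$\|\nabla f_k(z(t))\|\ge6\varepsilon_k\quad\text{for all }t\ge0.\tag{11}$$

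Let $E_k$ be this flow at time $k/\varepsilon_k$. It fixes $A_{k-1}$ pointwise.

Suppose that $A_{k-1}$ contains the closed ball of radius $r$ about $z_0$. Since $\nabla f_k$ is monotone and vanishes on this ball,
$$\langle\nabla f_k(z),z-z_0\rangle\ge r\|\nabla f_k(z)\|\quad\text{for all }z\in Z.$$
Integrating (8) with $z'\equiv z_0$, and using (11), we obtain

$$q(E_kz-z_0)\ge q(z-z_0)+rk\quad\text{for all }z\notin A_k.\tag{12}$$

*Construction of $\Psi$.* Put $\Psi_k=E_1\circ\cdots\circ E_k$. For $m\ge k$ we have $\Psi_m=\Psi_k$ on $A_k$. We may therefore define $\Psi$ on $\Omega$ by setting $\Psi=\Psi_k$ on $A_k$. This map is injective, continuous and open, and it is $C^\infty$ in finite dimension. By Lemma 2.4 it carries monotone subsets of $\Omega$ onto monotone sets.

*Surjectivity.* Let $\Gamma$ be maximal monotone and $z_0\in\Gamma\cap\Omega$. Choose $i$ and $r>0$ such that $A_i$ contains the closed ball of radius $r$ about $z_0$. Given $w\in H$, choose $k>i$ with
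$$4rk>\|w-\Phi(z_0)\|^2.$$
By Lemma 2.4, $\Psi_k(\Gamma)$ is maximal monotone. Hence there is $z\in\Gamma$ with $\pi\Psi_kz=w$. If $z\notin A_k$, then (7), Lemma 2.4 and (12) give
$$\|w-\Phi(z_0)\|^2\ge4q(\Psi_kz-\Psi_kz_0)\ge4q(E_kz-z_0)\ge4rk,$$
which is false. Thus $z\in A_k\subset\Omega$ and $\Phi(z)=w$.

Minty's theorem now gives (i), and $\Phi$ is a continuous bijection of $\Gamma\cap\Omega$ onto $H$. One value of $k$ serves for all $w$ in a given bounded set. On that set the inverse of $\Phi$ is $\Psi_k^{-1}\circ(\pi|_{\Psi_k(\Gamma)})^{-1}$, which is Lipschitz. This proves (ii). $\square$

For products in $\mathbb R^n\times\mathbb R^n$ with $n\ge2$, condition (9) is also necessary.

THEOREM 2.6. *Let $n\ge2$, and let $C,D\subset\mathbb R^n$ be nonempty open convex sets. The following are equivalent:*

(a) *$D_\infty^+\subset C_\infty$;*

(b) *some $C^\infty$ map $\Phi:C\times D\to\mathbb R^n$ sends $\Gamma\cap(C\times D)$ homeomorphically onto $\mathbb R^n$ for every maximal monotone $\Gamma$ that meets $C\times D$;*

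(c) *$\{x\in C\mid F(x)\in D\}$ is connected for every real analytic, strongly monotone $F:\mathbb R^n\to\mathbb R^n$.*

*If $D$ is a cone, they are also equivalent to*

(d) *$\{x\in C\mid F(x)\in D\}$ is empty or homeomorphic to $\mathbb R^n$ for every continuous pseudomonotone $F:\overline C\to\mathbb R^n$.*

PROOF. By the bipolar theorem, (a) says that $\langle\alpha,\beta\rangle\ge0$ for all $\alpha\in C_\infty^+$ and $\beta\in D_\infty^+$. This is (9) for $C\times D$, so (a) implies (b). A continuous monotone mapping on $\mathbb R^n$ is maximal, so (b) implies (c). For a cone $D$, (a) implies (d) by Theorem 2.3, the case $D=\mathbb R^n$ being trivial. Clearly (d) implies (c).

It remains to show that (c) fails when (a) fails. Call a supporting half-space *tangent* if, at some boundary point, it is the only one. By [17, Theorem 18.8], $\overline C$ is the intersection of its tangent half-spaces. Their inner normals therefore generate $C_\infty^+$ as a closed convex cone. The same holds for $D$. Since (a) fails, there are such normals $\alpha$ for $C$ and $\beta$ for $D$ with $\langle\alpha,\beta\rangle=-1$.

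Translate $C$ and $D$ so that the two points of tangency are $0$. Let $L$ be a matrix whose first column is $-\beta$ and whose other columns form a basis of $\alpha^\perp$. The substitution $x=Lx'$, $s=L^{-\top}s'$ preserves the pairing, and hence strong monotonicity. After this substitution we may assume that
$$C\subset\{x\mid x_1>0\},\qquad D\subset\{s\mid s_1<0\},$$
with both half-spaces tangent at $0$. Thus, if $x_1>0$ and $s_1<0$, then $\varepsilon x\in C$ and $\varepsilon s\in D$ for all small $\varepsilon>0$. Define
$$F_\varepsilon(x)=\big(x_1-\varepsilon\cos(x_2/\varepsilon),\,x_2,\dots,x_n\big).$$
The symmetric part of its Jacobian is at least $I/2$, so $F_\varepsilon$ is strongly monotone. The set $\{x\in C\mid F_\varepsilon(x)\in D\}$ lies in $\{x\mid\cos(x_2/\varepsilon)>0\}$. For small $\varepsilon$ it contains the two points with $x_1=\varepsilon/2$, $x_2\in\{0,2\pi\varepsilon\}$ and all other coordinates zero. Hence it is disconnected. $\square$

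For cones there is also an explicit substitute for the componentwise product. Let $K\subset\mathbb R^n$ be a pointed closed convex cone with nonempty interior. Let $f$ be a logarithmically homogeneous self-concordant barrier for $K$ with parameter $\nu$. That is, $f$ is convex and $C^3$ on $\operatorname{int}K$, tends to $+\infty$ at the boundary, and satisfies
$$f(\lambda x)=f(x)-\nu\log\lambda,\qquad|f'''(x)[h,h,h]|\le2\|h\|_x^3,$$
where $\|h\|_x^2=f''(x)[h,h]$. We use the following facts from [15, Chapter 2]: $f''$ is positive definite, $-\nabla f(x)\in\operatorname{int}K^+$, $\langle-\nabla f(x),x\rangle=\nu$, and $x+h\in K$ whenever $\|h\|_x\le1$.

Fix $c\in\operatorname{int}K$. For $(x,s)\in\operatorname{int}K\times\operatorname{int}K^+$ there is a unique decomposition

$$s=-t\nabla f(x)+b,\qquad t>0,\quad b\in\partial K^+.\tag{13}$$

Indeed, $t$ is the minimum of $\langle s,d\rangle/\langle-\nabla f(x),d\rangle$ over the unit vectors $d\in K$. Define
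$$x\circ s=-t\nabla f(c)+\frac{\langle b,x\rangle}{\langle b,c\rangle}\,b,$$
omitting the last term when $b=0$. This product is continuous, takes values in $\operatorname{int}K^+$, and is positively homogeneous in each variable. It satisfies $c\circ s=s$ and $\langle x\circ s,c\rangle=\langle x,s\rangle$.

THEOREM 2.7. *Let $K$, $f$ and $c$ be as above, and let $\Gamma$ be a maximal monotone set that meets $\Omega=\operatorname{int}K\times\operatorname{int}K^+$. Then $(x,s)\mapsto x\circ s$ maps $\Gamma\cap\Omega$ homeomorphically onto $\operatorname{int}K^+$.*

*Moreover, let $w=-t\nabla f(c)+a$ with $t>0$ and $a\in\partial K^+$. The path $x\circ s=\mu w$, $\mu>0$, is the central path $s=-\mu t\nabla f_w(x)$ of a logarithmically homogeneous self-concordant barrier $f_w$ with parameter $\langle w,c\rangle/t$.*

PROOF. We give extra weight to one linear constraint, as in Renegar's method [16]. Put
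$$f_w(x)=f(x)-\kappa\log\langle a,x\rangle,\qquad\kappa=\langle a,c\rangle/t,$$
with $f_w=f$ if $a=0$. By the uniqueness of (13), both at $x$ and at $c$, the equation $x\circ s=\mu w$ is equivalent to $s=-\mu t\nabla f_w(x)$.

Suppose $a\ne0$ and put $u=\langle a,h\rangle/\langle a,x\rangle$. Since $a\in K^+$, the last of the quoted facts gives $|u|\le\|h\|_x$. Hence
$$|f_w'''(x)[h,h,h]|\le2\|h\|_x^3+2\kappa|u|^3\le2\big(\|h\|_x^2+\kappa u^2\big)^{3/2}.$$
So $f_w$ is self-concordant. Its parameter is $\nu+\kappa=\langle w,c\rangle/t$.

Let $\varphi=tf_w$, extended by $+\infty$ outside $\operatorname{int}K$, and let $(x_0,s_0)\in\Gamma\cap\Omega$. The domain of $\Gamma$ meets the interior of the domain of $\partial\varphi$, so $\Gamma+\partial\varphi$ is maximal monotone [18]. By Minty's theorem, for each $\varepsilon>0$ there is $x_\varepsilon$ with
$$-\nabla\varphi(x_\varepsilon)-\varepsilon(x_\varepsilon-x_0)\in\Gamma(x_\varepsilon).$$
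Monotonicity and convexity give
$$\langle s_0,x_\varepsilon-x_0\rangle\le\langle\nabla\varphi(x_\varepsilon),x_0-x_\varepsilon\rangle\le\varphi(x_0)-\varphi(x_\varepsilon).$$
On $K$, the function $\langle s_0,x\rangle$ is at least a positive multiple of $\|x\|$, while $-\varphi$ grows at most logarithmically. Hence $\{x_\varepsilon\}$ is bounded. Any cluster point as $\varepsilon\to0$ is a zero of $\Gamma+\partial\varphi$, because that graph is closed. The zero is unique by strict convexity.

The product is thus a continuous bijection of $\Gamma\cap\Omega$ onto $\operatorname{int}K^+$. Since $\pi$ identifies $\Gamma\cap\Omega$ with an open subset of $\mathbb R^n$, invariance of domain completes the proof. $\square$

The paths in Theorem 2.7 differ from those in Theorem 2.3, and we make no claim that they converge. Two examples mark the limits of the other results.

EXAMPLE 1. Let $K=[0,\infty)$ and $D=(0,\infty)$. The mapping $F(x)=(x-1)^2$ is quasimonotone and has solution set $\{0,1\}$. Its strictly feasible interior points form the disconnected set $(0,1)\cup(1,\infty)$. So quasimonotonicity does not suffice in Theorem 2.3. For the monotone mapping $F=\partial|\cdot-1|$, the points with $F(x)\cap D\ne\emptyset$ form the closed half-line $[1,\infty)$. This is why solutions are omitted from $\Sigma$ in the set-valued case.

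EXAMPLE 2. Let $\Omega=\{(x,s)\in\mathbb R^n\times\mathbb R^n\mid\|x+s\|+\|x-s\|<1\}$. This set is bounded, so (9) fails. A maximal monotone graph has the form $x-s=G(x+s)$ with $G$ nonexpansive. Its intersection with $\Omega$ corresponds to $\{u\mid\|u\|+\|G(u)\|<1\}$, which is empty or star-shaped about $0$. Thus (9) is not necessary for connectedness when $\Omega$ is not a product.
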